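# Exact limits of low-rank kernel models for transitive graded relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a universal node kernel, the reciprocal Kronecker product pairwise kernel can approximate every continuous reciprocal relation. We determine what remains of this guarantee when only $2k$ node features are available and the relation is strongly stochastic transitive. If the features and the monotone link may depend on the relation, then the worst-case uniform error over all finite node sets is exactly $1/(8k+4)$, for every $k\ge1$. The same value holds for continuous relations on any infinite compact metric space. A single ranking function gives $1/8$, and a link fixed in advance gives $1/4$ for every $k$. The worst-case mean squared error is of order $k^{-2}$ with an adapted link and of order $k^{-1}$ with a fixed one. We also quantify the error that persists under other forms of stochastic transitivity and under transitivity with respect to a continuous t-norm.

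## 1 Introduction

Winning probabilities of players, choice probabilities of consumers and preference judgments of annotators are all graded relations between pairs of objects. A common way to model them is to describe each object by a few features, to combine the features of two objects bilinearly, and to convert the result into a grade with an increasing link function.

Waegeman et al. [20] placed such models in a kernel framework. For reciprocal relations they give two results, at opposite ends of a scale. The reciprocal Kronecker product kernel approximates every continuous relation, with no limit on the number of node features. The ranking kernel uses one utility function and enforces strong stochastic transitivity. It is also known that one utility function cannot approximate all strongly transitive relations [18].

This article asks how far these two results can be brought together. How accurately can a transitive relation be represented with a prescribed number of features, if the node kernel is chosen in the best possible way? For strongly stochastic transitive relations on finite node sets of unrestricted size, the worst-case uniform errors are as follows.

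| Model | Link fixed in advance | Link adapted to the relation |
|---|---|---|
| One ranking function | $1/4$ | $1/8$ |
| Reciprocal Kronecker kernel, $2k$ or $2k+1$ features, $k\ge1$ | $1/4$ | $1/(8k+4)$ |

The last entry is the main result. Three settings will be treated:

- **Ordinal-valued relations.** With $2k$ features, any $2k$ nested thresholds of preference strength can be reproduced simultaneously. Some systems of $2k+1$ thresholds cannot.
- **$[0,1]$-valued relations.** The ordinal result gives the exact uniform error, on finite node sets and in the continuous setting of [20]. The mean squared error is found up to constant factors.
- **Other transitivity properties.** The error that no fixed number of features can remove is expressed through the function that defines the property.

All results concern approximation. The features may depend on the relation and have arbitrary magnitude. The lower bounds therefore apply to every node kernel and training algorithm, whereas the upper bounds make no claim about learning from a sample.

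## 2 General framework

### 2.1 Notation and basic concepts

Let $\mathcal V$ be a set of nodes, finite unless stated otherwise. Elements $e=(v,v')$ of $\mathcal V^2$ are called edges. When $\mathcal V=[n]=\{1,\dots,n\}$, an edge $(i,j)$ with $i<j$ is called *forward*. A relation $Q:\mathcal V^2\to[0,1]$ is *reciprocal* if $Q(v,v')+Q(v',v)=1$ for all $v,v'$.

**Definition 2.1.** Let $g:[1/2,1]^2\to[1/2,1]$ be nondecreasing in both arguments, with $g(1/2,1/2)=1/2$. A reciprocal relation is *$g$-stochastic transitive* if
$$Q(v_1,v_3)\ge g\big(Q(v_1,v_2),Q(v_2,v_3)\big)$$
whenever $Q(v_1,v_2)\ge1/2$ and $Q(v_2,v_3)\ge1/2$. The choices $g=1/2$, $g=\min$ and $g=\max$ give weak, moderate and strong stochastic transitivity. The last is abbreviated SST.

As in [20], a *link* is a map $\nabla:\mathbb R\to[0,1]$ that coincides on some interval $[-b,b]$ with an increasing bijection $\sigma$ onto $[0,1]$ satisfying $\sigma(-x)=1-\sigma(x)$. It equals $0$ to the left of this interval and $1$ to the right. A hypothesis $h:\mathcal V^2\to\mathbb R$ and a link together give the model $\nabla\circ h$.

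### 2.2 Hypotheses of bounded order

For a node kernel $K^\phi$, the reciprocal Kronecker product kernel [16, 20] is
$$K^\Phi_{\otimes R}(e,\bar e)=2\big(K^\phi(v,\bar v)K^\phi(v',\bar v')-K^\phi(v,\bar v')K^\phi(v',\bar v)\big).$$

**Definition 2.2.** A hypothesis has *order $k$* if, for some real functions $\phi_1,\dots,\phi_{2k}$,
$$h(v,v')=\sum_{s=1}^k\big(\phi_{2s-1}(v)\phi_{2s}(v')-\phi_{2s}(v)\phi_{2s-1}(v')\big).\tag{1}$$

On a finite set these are exactly the antisymmetric matrices of rank at most $2k$. Since antisymmetric matrices have even rank, every hypothesis of $K^\Phi_{\otimes R}$ has order $k$ when $K^\phi$ has at most $2k+1$ features. The same is true, for any node kernel, of a dual expansion over $k$ edges. Conversely, (1) is a hypothesis of $K^\Phi_{\otimes R}$ for the node kernel with features $\phi_1,\dots,\phi_{2k}$. The *ranking hypotheses* $f(v)-f(v')$ form a subclass of order one.

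**Definition 2.3.** The *worst-case error* of a family of models on a class of relations is
$$\sup_Q\ \inf_{h,\nabla}\ \max_{e\in\mathcal V^2}|Q(e)-\nabla(h(e))|.$$
The supremum runs over the members of the class on all finite node sets. The infimum runs over all links, unless the link is said to be fixed. The *worst-case mean squared error* is defined likewise, with the maximum replaced by the average of the squared differences over $\mathcal V^2$.

## 3 Strongly transitive relations

### 3.1 Ordinal-valued relations

We call an antisymmetric matrix on $[n]$ *monotone* if it is nondecreasing in its second argument. Equivalently, its entries on forward edges $(i,j)$ are nonnegative and do not decrease when the interval $[i,j]$ is enlarged. If $Q$ is SST, then $2Q-1$ is monotone after a suitable numbering of the nodes (Lemma A.1). Rounding its entries leads to the following notion.

**Definition 3.1.** A *grading* is a monotone antisymmetric matrix $\ell$ with integer entries. Its *height* is its largest entry. A hypothesis $h$ *preserves* $\ell$ if, for all edges $e,e'$,
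$$\ell(e)<\ell(e')\ \Longrightarrow\ h(e)<h(e').$$

Thus $h$ preserves $\ell$ when the grades can be recovered by comparing $h$ with constant thresholds.

**Theorem 3.2.** *Let $k\ge1$.*

1. *Every grading of height at most $2k$ is preserved by a hypothesis of order $k$ that is strictly increasing in its second argument.*
2. *There is a grading of height $2k+1$, on $2^{O(k^2)}$ nodes, that no hypothesis of order $k$ preserves.*

All proofs are given in the appendix. As an example, two features reproduce every SST relation that compares distinct objects on a six-point scale without ties. An eight-point scale can require four features.

For the first part, each term of (1) takes care of two consecutive thresholds. The difficulty in the second part is that the thresholds are unknown and may be spaced arbitrarily. We show that low rank itself constrains their spacing: after normalization, the threshold for grade $2s+1$ must exceed the cube of the threshold for grade $2s$. This growth then forces a submatrix of size $2k+2$ to be nonsingular.

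### 3.2 $[0,1]$-valued relations

**Theorem 3.3.** *For every $k\ge1$, the worst-case error of hypotheses of order $k$ on SST relations equals*
$$\frac1{8k+4}.$$
*The upper bound is obtained with models that are themselves SST.*

The next theorem transfers this value to the setting of the universal approximation results in [20]. Recall that a continuous kernel on a compact metric space is universal if its reproducing kernel Hilbert space (RKHS) is uniformly dense in the continuous functions.

**Theorem 3.4.** *Let $\mathcal V$ be an infinite compact metric space, let $K^\phi$ be universal with RKHS $\mathcal H$, and let $k\ge1$. Then*
$$\sup_Q\ \inf_{h,\nabla}\ \max_{e\in\mathcal V^2}|Q(e)-\nabla(h(e))|=\frac1{8k+4},$$
*where $Q$ ranges over the continuous SST relations on $\mathcal V$, $\nabla$ over all links, and $h$ over the hypotheses (1) with $\phi_1,\dots,\phi_{2k}\in\mathcal H$.*

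### 3.3 The role of the link

In [20] the link is fixed once and for all. This is harmless for universality, but it matters when the number of features is bounded.

**Proposition 3.5.** *The following hold for SST relations.*

1. *The worst-case error of ranking hypotheses is $1/8$.*
2. *For every fixed link and every $k\ge1$, the worst-case error of hypotheses of order $k$ is $1/4$. Ranking hypotheses with that link give the same value.*

The link also changes the rate under the least-squares loss, which is the loss used in the experiments of [20].

**Theorem 3.6.** *Let $k\ge1$.*

1. *The worst-case mean squared error of hypotheses of order $k$ on SST relations lies between $1/(65n^2)$ and $(8k+4)^{-2}$, where $n=512k+129$. The lower bound already holds on $n$ nodes.*
2. *For a fixed link $\nabla$, it lies between $c_\nabla/k$ and $4/k$, where $c_\nabla>0$ depends only on $\nabla$.*

Hence a uniform error of order $1/k$ already occurs on $O(k)$ nodes. The large example in Theorem 3.2 serves to obtain the exact constant.

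## 4 Relationships with fuzzy set theory

The framework of [20] also covers the other transitivity properties studied in fuzzy set theory. We first consider reciprocal relations.

**Theorem 4.1.** *For $g$ as in Definition 2.1, put*
$$\delta(g)=\sup_{c\in[1/2,1]}\Big(c-\max\{g(c,\tfrac12),\,g(\tfrac12,c)\}\Big).$$
*For every $k\ge1$, the worst-case error of hypotheses of order $k$ on $g$-stochastic transitive relations lies between $\delta(g)/2$ and $\delta(g)/2+1/(4k)$. For weak and moderate stochastic transitivity it equals $1/4$.*

The error therefore tends to zero with growing $k$ if and only if $\delta(g)=0$.

For symmetric relations, let $T$ be a t-norm, that is, a commutative, associative and nondecreasing operation on $[0,1]$ with neutral element $1$. A *$T$-equivalence* is a symmetric relation satisfying $Q(v,v)=1$ and
$$T\big(Q(v_1,v_2),Q(v_2,v_3)\big)\le Q(v_1,v_3).$$
With $r$ node features, the symmetric Kronecker product kernel yields symmetric hypotheses of rank at most $r$. Reciprocity plays no role here, so in the next theorem any continuous nondecreasing map $\mathbb R\to[0,1]$ is admitted as a link.

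**Theorem 4.2.** *Let $T$ be a continuous t-norm. Let $\delta(T)$ be the largest length of an open subinterval of $[0,1]$ containing no solution of $T(a,a)=a$, or $0$ if there is no such interval. On $T$-equivalences, each of the following families has worst-case error $\delta(T)/2$:*

1. *symmetric hypotheses of rank at most $r$, for any fixed $r\ge2$;*
2. *Euclidean hypotheses $-\|f(v)-f(v')\|^2$ with $f:\mathcal V\to\mathbb R^z$, for any fixed $z\ge1$.*

The error is $0$ for the minimum t-norm. For the product and Łukasiewicz t-norms it is $1/2$, the error of a constant prediction.

## 5 Relationships with other representation results

The approximation theorems of [20] were extended by Pahikkala et al. [15] and by Chau et al. [7]. These are density statements and do not restrict the rank. Shah et al. [18] showed that some SST matrices are at constant mean squared distance from all ranking models. Low-rank approximation of SST matrices with mean squared error $O(1/k)$ underlies the spectral estimators in [6, 18], and the upper bound in Theorem 3.6(2) is a version of that known argument. Theorem 3.6 shows that no fixed link improves this rate, while an adapted link squares it.

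The terms of (1) are called disc games in work on rating systems [3, 4]. Vadori and Savani [19] fit sums of disc games together with learned monotone maps. They show that one disc game reproduces the signs of a transitive game without ties. Theorem 3.2 determines, for SST relations and every $k$, how many grades beyond the sign can be reproduced.

In measurement theory, Scott and Suppes [17] represent one threshold by a utility difference. Two thresholds cannot always be represented in this way [8, 12]. Proposition 3.5(1) is a quantitative reading of these two facts. Ducamp and Falmagne [9] proved that two thresholds can be represented if rows and columns receive separate scales; see also [5]. Their result is the building block for Theorem 3.2(1), and we include a proof of the form that we need. We know of no earlier result that gives the exact number of thresholds, or the exact error, as a function of the rank.

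Several other tools are borrowed. Lemma A.4 is the volume argument familiar from the study of approximate rank [2]. Counting sign patterns to bound rank goes back to Alon, Frankl and Rödl [1]. Its combination with graphs of large girth, used for Theorem 4.2, follows Matoušek [14].

## 6 Conclusion

For SST relations, each additional pair of node features accommodates exactly two more thresholds. This fixes the worst-case uniform error of the reciprocal Kronecker model at $1/(8k+4)$, provided that the link is adapted to the relation. With a fixed link, or under moderate transitivity alone, no fixed number of features improves on one ranking function in the worst-case uniform error.

Two questions remain open: the sharp constants for the mean squared error, and the smallest number of nodes on which Theorem 3.2(2) holds.

## Appendix

### A.1 Auxiliary results

**Lemma A.1.** *The nodes of a weakly stochastic transitive relation $Q$ can be numbered so that $Q\ge1/2$ on forward edges. If $Q$ is SST, then $2Q-1$ is monotone in this numbering. Conversely, if $R:[n]^2\to[-1,1]$ is antisymmetric, monotone and positive on forward edges, then $(1+R)/2$ is SST.*

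*Proof.* The crisp relation $\{Q\ge1/2\}$ is complete and transitive, which gives the numbering. For $i\le j\le l$, SST gives $Q(i,l)\ge\max\{Q(i,j),Q(j,l)\}$, and this is monotonicity. In the converse, the premise of Definition 2.1 holds only for triples $i\le j\le l$, where monotonicity gives the conclusion. ∎

Every monotone antisymmetric $R$ with entries in $[-1,1]$ is the limit, as $\eta\downarrow0$, of
$$R_\eta(i,j)=(1-\eta)R(i,j)+\eta(j-i)/n,\tag{2}$$
which is strictly increasing in $j$. The best uniform error is a 1-Lipschitz function of the relation. Hence $(1+R)/2$ may be used in lower bounds for the worst-case error on SST relations, even if $R$ vanishes on some forward edges.

**Lemma A.2.** *Let $h$ be antisymmetric and positive on the forward edges of $[n]$. Give each forward edge a target $c(e)\in[1/2,1]$, such that $c(e)<c(e')$ implies $h(e)<h(e')$. For every $\eta>0$ there is a link with $|\nabla(h(e))-c(e)|\le\eta$ on all forward edges.*

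*Proof.* The target is a nondecreasing function of the finitely many positive values of $h$. Perturb it by at most $\eta$ into a strictly increasing function with values in $(1/2,1)$. Add the points $(0,1/2)$ and $(b,1)$ with $b>\max h$, interpolate linearly, and extend by symmetry. ∎

By reciprocity, the error on a reversed edge equals the error on the forward edge, and the error on the diagonal is zero.

**Lemma A.3** (cf. [9, 17]).

1. *Let $p:[n]^2\to\{0,1,2\}$ be nonincreasing in its first argument and nondecreasing in its second. There are strictly increasing sequences $(x_i)$ and $(y_j)$ such that $y_j-x_i$ lies in $(-\infty,0)$, $(0,1)$ or $(1,\infty)$ according as $p(i,j)$ is $0$, $1$ or $2$.*
2. *For a grading $\ell$ of height at most $1$, there is a strictly increasing $u$ such that $u(j)-u(i)>1$ if $\ell(i,j)=1$, and $u(j)-u(i)<1$ otherwise.*

*Proof.* Let $(\alpha_i)$ and $(\beta_i)$ be strictly increasing finite sequences with $\alpha_i<\beta_i$. We first find a strictly increasing $u:\mathbb R\to\mathbb R$ with $u(\beta_i)=u(\alpha_i)+1$, using the classical solution of Abel's functional equation.

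Let $\gamma$ be the piecewise linear increasing bijection through the points $(\alpha_i,\beta_i)$, with slope one outside $[\alpha_1,\alpha_n]$. Since $\gamma(t)-t\ge\min_i(\beta_i-\alpha_i)>0$, the images of $[0,\gamma(0))$ under the iterates $\gamma^q$, $q\in\mathbb Z$, partition $\mathbb R$. Set $u(\gamma^q(t))=q+t/\gamma(0)$ for $0\le t<\gamma(0)$. Then $u$ is strictly increasing and $u\circ\gamma=u+1$.

For part 1, take
$$\alpha_i=\#\{j:p(i,j)=0\}+\frac{i}{2n+1},\qquad \beta_i=\#\{j:p(i,j)\le1\}+\frac{n+i}{2n+1}.$$
These numbers are not integers. Moreover, $p(i,j)\ge1$ exactly when $j>\alpha_i$, and $p(i,j)=2$ exactly when $j>\beta_i$. Put $x_i=u(\alpha_i)$ and $y_j=u(j)$.

For part 2, take $\alpha_i=i$ and $\beta_i=\#\{j:\ell(i,j)\le0\}+i/(n+1)$. Then $\beta_i>i$, and $\ell(i,j)=1$ exactly when $j>\beta_i$. ∎

**Lemma A.4.** *Let $h$ be an antisymmetric $N\times N$ matrix of rank at most $r$, with $0<a\le|h(i,j)|\le B$ for $i\ne j$. Then $N\le(1+2B/a)^r$.*

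*Proof.* Equip the row space with the maximum norm. Rows $i$ and $j$ differ by at least $a$ in column $j$. The open balls of radius $a/2$ around the rows are therefore disjoint, and they lie in the ball of radius $B+a/2$ around zero. Compare volumes in the row space. ∎

The next lemma is the source of the growth of the thresholds. It uses the fact that a strictly diagonally dominant matrix is nonsingular.

**Lemma A.5.** *Let $r\ge1$, $\mu\ge4^{2r+2}$ and $N=(r+1)^{4r}$. Let $M$ be an $N\times N$ matrix of rank at most $r$, with $|M_{ii}|\ge\mu$ for all $i$ and $|M_{ij}|\le1$ for $i>j$. Then $\max_{i,j}|M_{ij}|\ge\mu^3$.*

*Proof.* Put $\mu_q=\mu^{(1+1/(2r))^q}$. We show by induction that a matrix of size $(r+1)^q$ with the stated properties has an entry of modulus at least $\mu_q$. This suffices, because $(1+1/(2r))^{4r}\ge3$. The case $q=0$ is immediate.

Let $M$ have size $(r+1)^{q+1}$ and put $B=\max|M_{ij}|$. Split the indices into $r+1$ consecutive intervals of equal length. By induction, the $s$-th diagonal block has an entry of modulus at least $\mu_q$, say in position $(i_s,j_s)$.

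The matrix $S_{st}=M_{i_sj_t}$ has size $r+1$, so it is singular. It satisfies $|S_{ss}|\ge\mu_q$, and $|S_{st}|\le1$ for $s>t$. Put $\lambda=(\mu_q/4)^{1/r}\ge2$. The similar matrix $(\lambda^{s-t}S_{st})$ is also singular, so one of its rows is not strictly diagonally dominant. This gives
$$\mu_q\le\sum_{d=1}^r\lambda^d+B\sum_{d=1}^r\lambda^{-d}\le2\lambda^r+\frac{2B}\lambda=\frac{\mu_q}2+\frac{2B}\lambda.$$
Therefore
$$B\ge(\mu_q/4)^{1+1/r}\ge\mu_q^{1+1/(2r)}=\mu_{q+1},$$
where the second inequality is equivalent to $\mu_q\ge4^{2r+2}$. ∎

We also use Warren's theorem [21]: if $m\ge D$, then $m$ real polynomials of degree at most $d$ in $D$ variables realize at most $(4\mathrm e\,dm/D)^D$ sign vectors in $\{-1,1\}^m$.

**Lemma A.6.** *Let $E\subseteq[n]^2$ consist of $m\ge64(2r+1)n$ edges, each with a prescribed type $d(e)\in[n]$. There is a labeling $\xi\in\{0,1\}^E$ with the following property. For every $h$ of rank at most $r$ and all real $\tau_1,\dots,\tau_n$, the indicator of $h(e)>\tau_{d(e)}$ differs from $\xi_e$ on more than $m/4$ edges.*

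*Proof.* Factor $h$ through $\mathbb R^r$. The quantities $h(e)-\tau_{d(e)}$ become quadratic polynomials in $D=(2r+1)n$ variables. Raising the thresholds slightly makes them all nonzero without changing the indicators. With $x=m/D\ge64$, there are thus at most $(8\mathrm ex)^D$ indicator vectors.

By Hoeffding's inequality [11], each indicator vector is within Hamming distance $m/4$ of at most a fraction $\exp(-m/8)$ of all labelings. Since $\ln(8\mathrm ex)<x/8$ for $x\ge64$, some labeling is farther than $m/4$ from all of them. ∎

### A.2 Proofs

**Proof of Theorem 3.2(1).** For $s=1,\dots,k$, apply Lemma A.3(1) to
$$p_s=\min\{2,\max\{0,\ell-2s+2\}\}.$$
With the resulting sequences and a number $\Lambda>1$, all depending on $s$, put
$$h_s(i,j)=\Lambda^{y_j-x_i}-\Lambda^{y_i-x_j}.\tag{3}$$
This hypothesis has order one, with features $\Lambda^{-x}$ and $\Lambda^{y}$. It is strictly increasing in $j$, and hence positive on forward edges.

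For a forward edge $e=(i,j)$ we have $p_s(j,i)=0$, so the second term in (3) tends to zero as $\Lambda\to\infty$. In this limit,

- $h_s(e)\to0$ if $p_s(e)=0$;
- $h_s(e)\to\infty$ and $h_s(e)/\Lambda\to0$ if $p_s(e)=1$;
- $h_s(e)/\Lambda\to\infty$ if $p_s(e)=2$.

We choose the numbers $\Lambda$ successively, so that $H_s=h_1+\dots+h_s$ preserves the strict inequalities of $\min\{\ell,2s\}$ between forward edges. For $H_0=0$ there is nothing to check. Suppose that $e,e'$ are forward and $\min\{\ell(e),2s\}<\min\{\ell(e'),2s\}$.

If $\ell(e')\le2s-2$, then $H_{s-1}(e)<H_{s-1}(e')$, while $h_s(e)$ and $h_s(e')$ tend to zero. Otherwise $p_s(e)<p_s(e')$, so $h_s(e')-h_s(e)\to\infty$. In both cases $H_s(e)<H_s(e')$ for large $\Lambda$. There are finitely many pairs of edges, so one value of $\Lambda$ serves for all of them.

Thus $H_k$ preserves $\ell$ on forward edges. It is antisymmetric and positive on forward edges, so it preserves $\ell$ on all edges. ∎

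**Proof of Theorem 3.2(2).** Put $r=2k$, $\mu=4^{2r+2}$ and $N=(r+1)^{4r}$. We describe the grades of the forward edges within several disjoint blocks.

- Block $A$ has $(2\mu+1)^r$ nodes. All its forward edges have grade $1$.
- For each $t\in\{2,4,\dots,2k\}$, block $B_t$ has nodes $a_1<\dots<a_N<b_1<\dots<b_N$. The edge $(a_i,b_j)$ has grade $t$ if $i\le j$. All other forward edges have grade $0$.
- Block $C$ has nodes $v_k<\dots<v_0<w_0<\dots<w_k$. The edge $(v_s,w_t)$ has grade $2\min\{s,t\}+1$. All other forward edges have grade $0$.

Place the blocks one after another, and give grade $2k+1$ to every forward edge between different blocks. Enlarging an interval never lowers its grade, so the antisymmetric extension $\ell$ is a grading. It has height $2k+1$ and $2^{O(k^2)}$ nodes.

Suppose that an antisymmetric $h$ of rank at most $r$ preserves $\ell$. Define
$$\theta_t=\min\{h(e):\ell(e)\ge t\},\qquad t=1,\dots,2k+1.$$
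These numbers are nondecreasing in $t$. Applying preservation to an edge and to its reverse gives
$$|\ell(e)|<t\ \Longrightarrow\ |h(e)|<\theta_t.\tag{4}$$
A diagonal edge shows that $\theta_1>0$. We rescale $h$ so that $\theta_1=1$.

*Block $A$.* Its off-diagonal entries satisfy $1\le|h|<\theta_2$. Lemma A.4 gives $(2\mu+1)^r\le(2\theta_2+1)^r$, so
$$\theta_2\ge\mu.\tag{5}$$

*Blocks $B_t$.* The matrix $M_{ij}=h(a_i,b_j)$ has diagonal entries at least $\theta_t\ge\mu$. By (4), its entries below the diagonal have modulus less than $1$, and all its entries have modulus less than $\theta_{t+1}$. Lemma A.5, applied with $\theta_t$ in the role of $\mu$, gives
$$\theta_{t+1}>\theta_t^3,\qquad t=2,4,\dots,2k.\tag{6}$$

*Block $C$.* Restrict $h$ to this block, and divide the rows and columns of $v_s$ and $w_s$ by $\sqrt{\theta_{2s+1}}$. The diagonal remains zero. The entries in positions $(v_s,w_s)$ and $(w_s,v_s)$ have modulus at least $1$.

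Every other entry joins two nodes with indices $s<t$, and its grade has modulus at most $2s+1$. By (4), (5) and (6), its modulus after scaling is at most
$$\frac{\theta_{2s+2}}{\sqrt{\theta_{2s+1}\theta_{2t+1}}}\le\frac{\theta_{2s+2}}{\sqrt{\theta_{2s+3}}}\le\theta_{2s+2}^{-1/2}\le4^{-(r+1)}.$$
Each row contains $r$ such entries, and $r4^{-(r+1)}<1$. Exchanging the columns of $v_s$ and $w_s$ for every $s$ therefore produces a strictly diagonally dominant matrix of size $2k+2$. This contradicts $\operatorname{rank}h\le2k$. ∎

**Proof of Theorem 3.3.** Let $Q$ be SST, number its nodes as in Lemma A.1, and put $R=2Q-1$. On forward edges set
$$\ell(e)=\min\{2k,\lfloor(2k+1)R(e)\rfloor\},$$
and extend $\ell$ antisymmetrically. This is a grading of height at most $2k$. On forward edges, $Q(e)$ is within $1/(8k+4)$ of
$$c(e)=\frac12+\frac{2\ell(e)+1}{8k+4}.$$
Take $h$ from Theorem 3.2(1). For every $\eta>0$, Lemma A.2 gives a link with error at most $1/(8k+4)+\eta$. The matrix $2\nabla\circ h-1$ is monotone and positive on forward edges, so the model is SST.

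For the lower bound, let $\ell$ be any grading of height $m\ge1$ and put $Q=\frac12+\frac{\ell}{2m}$. Distinct values of $Q$ differ by at least $1/(2m)$. Since links are nondecreasing,
$$\max_e|Q(e)-\nabla(h(e))|<\frac1{4m}\ \Longrightarrow\ h\text{ preserves }\ell.\tag{7}$$
Apply this to the grading of Theorem 3.2(2), for which $4m=8k+4$, and use the perturbation (2). ∎

**Proof of Theorem 3.4.** Let $Q$ be continuous and SST, and let $\eta>0$. Choose $\rho>0$ so that moving each argument by less than $\rho$ changes $Q$ by at most $\eta$. Cover $\mathcal V$ by open balls of radius $\rho$ with centers $v_1,\dots,v_n$, and let $\pi_1,\dots,\pi_n$ be a continuous partition of unity subordinate to this cover.

Theorem 3.3 gives a model $\nabla\circ h$ on the centers with error at most $1/(8k+4)+\eta$. Extend its features by $\tilde\phi_s=\sum_i\phi_s(v_i)\pi_i$. The resulting hypothesis is
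$$\tilde h(v,v')=\sum_{i,j}\pi_i(v)\pi_j(v')h(v_i,v_j).$$
This is a convex combination and $\nabla$ is nondecreasing. Hence $\nabla(\tilde h(v,v'))$ lies between two of the values $\nabla(h(v_i,v_j))$ with $\pi_i(v)\pi_j(v')>0$. All those values are within $1/(8k+4)+2\eta$ of $Q(v,v')$.

By universality and the uniform continuity of $\nabla$, the continuous features $\tilde\phi_s$ can be replaced by elements of $\mathcal H$ at a further cost of at most $\eta$. This proves the upper bound.

For the lower bound, let $R=\ell/(2k+1)$, with $\ell$ the grading of Theorem 3.2(2) on $n$ nodes. Let $F$ be the piecewise bilinear interpolation of $R_\eta$ on $[1,n]^2$. It is continuous, antisymmetric and strictly increasing in its second argument.

Choose distinct $v_1,\dots,v_n\in\mathcal V$. Tietze's extension theorem gives a continuous $u:\mathcal V\to[1,n]$ with $u(v_i)=i$. The relation
$$Q(v,v')=\tfrac12\big(1+F(u(v),u(v'))\big)$$
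is continuous, and it is SST by the argument of Lemma A.1. On the chosen nodes it is within $\eta$ of $(1+R)/2$. By (7), every model of order $k$ has error at least $1/(8k+4)-\eta$. ∎

**Proof of Proposition 3.5.** Given an SST relation, assign grade $1$ to the forward edges with $Q>3/4$ and grade $0$ to the other forward edges. Take $u$ from Lemma A.3(2), and consider the ranking hypothesis $h(i,j)=u(j)-u(i)$. Lemma A.2, with targets $5/8$ and $7/8$, gives the upper bound $1/8$.

For a fixed link, multiply $h$ by $\sigma^{-1}(3/4)$. On each forward edge, the relation and the model then both lie in $[1/2,3/4]$ or both lie in $[3/4,1]$. This gives the upper bound $1/4$.

For the lower bound in part 1, consider the grading on six nodes with
$$\ell(1,2)=\ell(2,3)=\ell(1,3)=1,\qquad\ell(4,5)=\ell(5,6)=0,$$
and grade $2$ on all other forward edges. A ranking hypothesis preserving it would satisfy
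$$h(1,3)=h(1,2)+h(2,3)>h(4,5)+h(5,6)=h(4,6)>h(1,3),$$
which is impossible. Now use (7) with $m=2$, together with (2).

For the lower bound in part 2, let $Q=3/4$ on all forward edges of $[n]$, and let $0<\eta<1/4$. An error of at most $1/4-\eta$ forces $\sigma^{-1}(1/2+\eta)\le h(e)\le b$ on forward edges. By Lemma A.4, this is impossible once
$$n>\Big(1+\frac{2b}{\sigma^{-1}(1/2+\eta)}\Big)^{2k}.\qquad∎$$

**Proof of Theorem 3.6.** *Part 1.* The upper bound follows from Theorem 3.3.

For $n=512k+129$, the number of forward edges is $m=n(n-1)/2=64(4k+1)n$. Give $(i,j)$ the type $j-i$, and take $\xi$ from Lemma A.6 with $r=2k$. Define a reciprocal relation by
$$Q(i,j)=\frac12+\frac{j-i+\xi_{ij}}{2n},\qquad i<j.$$
Enlarging an interval by one node raises $j-i$ by one and lowers $\xi$ by at most one. Thus $Q$ is SST by Lemma A.1.

Given a model of order $k$, use the thresholds $\tau_d=\sigma^{-1}\big(\frac12+\frac{d+1/2}{2n}\big)$ for $1\le d<n$. On more than $m/4$ forward edges the indicator differs from $\xi$, and each such edge has error at least $1/(4n)$. Counting the reversed edges as well, the mean squared error is at least
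$$\frac{n-1}{64n^3}\ge\frac1{65n^2}.$$

*Part 2, upper bound.* Let $Q$ be SST on $n$ nodes, numbered as in Lemma A.1. If $n\le2k$, take $h=\sigma^{-1}\circ Q$. Otherwise split the nodes into $2k$ consecutive groups of size at most $n/k$, and let $\bar Q$ be the blockwise average of $Q$. Then $h=\sigma^{-1}\circ\bar Q$ is antisymmetric and has rank at most $2k$.

Every entry of block $(s-1,t+1)$ is at least every entry of block $(s,t)$. The oscillations of $Q$ over the blocks of one antidiagonal therefore sum to at most $1$, and so do their squares. There are $4k-1$ antidiagonals, so the total squared error is at most $4k(n/k)^2$. Division by $n^2$ gives $4/k$.

*Part 2, lower bound.* Being monotone, $\sigma^{-1}$ has a finite derivative at some $c\in(1/2,1)$. Put $\theta=\sigma^{-1}(c)>0$. Since $\sigma^{-1}$ is also bounded, there is a constant $L$ with $|\sigma^{-1}(y)-\theta|\le L|y-c|$ for all $y\in[0,1]$. Choose $\kappa>0$ with $\kappa<(1-c)^2$ and $4L^2\kappa\le\theta^2$.

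Let $n=20k$, and let $Q=c$ on all forward edges. For a hypothesis $h$ of order $k$, call a row *good* if its squared errors sum to at most $\kappa$. In a good row $i$, the model takes neither the value $0$ nor the value $1$, so $h=\sigma^{-1}\circ\nabla\circ h$ there. Hence
$$\|h(i,\cdot)-\theta\operatorname{sign}(\cdot-i)\|_2\le L\sqrt\kappa\le\theta/2.$$

Suppose that there are $10k$ good rows $i_1<\dots<i_{10k}$. The $5k$ vectors
$$z_s=\theta\big(\operatorname{sign}(\cdot-i_{2s-1})-\operatorname{sign}(\cdot-i_{2s})\big)$$
have disjoint supports and squared norms at least $2\theta^2$. Each is within distance $\theta$ of the row space of $h$. With $P$ the orthogonal projection onto that space,
$$2k\ge\operatorname{tr}P\ge\sum_{s=1}^{5k}\frac{\|Pz_s\|^2}{\|z_s\|^2}\ge\frac{5k}2,$$
a contradiction. More than $10k$ rows are therefore not good, and the mean squared error is at least $\kappa/(40k)$. ∎

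**Proof of Theorem 4.1.** Write $\delta=\delta(g)$. Taking $c=1/2$ shows that $\delta\ge0$.

*Lower bound.* We may assume $\delta>0$. Choose $c$ and $c'$ with
$$\max\{g(c,\tfrac12),g(\tfrac12,c)\}<c'<c.$$
Take disjoint sets $A$ and $B$ of equal size, large enough for Lemma A.6 to apply to $E=A\times B$ with $r=2k$ and a single type. Put $Q=1/2$ within $A$ and within $B$. On $A\times B$, put $Q=c$ where $\xi=1$ and $Q=c'$ where $\xi=0$, and extend by reciprocity.

The premise of Definition 2.1 holds only for triples in $A^3$, $B^3$, $A^2\times B$ or $A\times B^2$. The conclusion follows from $g(1/2,1/2)=1/2$ in the first two cases, and from the choice of $c'$ in the last two.

An error below $(c-c')/2$ would allow $\xi$ to be recovered by thresholding $h$, contrary to Lemma A.6. Finally, $c-c'$ can be taken arbitrarily close to $\delta$.

*Upper bound.* Since $g\ge1/2$, the nodes can be numbered as in Lemma A.1. Put $c_s=1/2+s/(2k)$ for $0\le s\le k$. For $1\le s<k$, define a set $U_s$ of forward edges as follows.

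- If $g(c_s,1/2)\ge c_s-\delta$, let $(i,j)\in U_s$ when $Q(i,j')\ge c_s$ for some $i<j'\le j$.
- Otherwise $g(1/2,c_s)\ge c_s-\delta$. Let $(i,j)\in U_s$ when $Q(i',j)\ge c_s$ for some $i\le i'<j$.

In both cases $U_s$ contains every forward edge with $Q\ge c_s$, and transitivity gives $Q\ge c_s-\delta$ on $U_s$.

There are numbers $x_i,y_j$ such that $y_j-x_i$ is positive on $U_s$ and negative on all other edges. In the first case, take $y_j=j$ and $x_i=\min\{j:(i,j)\in U_s\}-1/2$, with $\min\emptyset=n+1$. In the second, take $x_i=i$ and $y_j=\max\{i:(i,j)\in U_s\}+1/2$, with $\max\emptyset=0$. As $\Lambda\to\infty$, the hypothesis (3) then tends to infinity on $U_s$ and to zero on the other forward edges.

Start from the hypothesis $j-i$, and add these $k-1$ hypotheses in the order $s=1,\dots,k-1$, each with $\Lambda$ sufficiently large. Each addition lifts $U_s$ above all other forward edges, while keeping positivity and all strict inequalities among those other edges. The result has order $k$, is positive on forward edges, and preserves the strict inequalities of
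$$s(e)=\max\big(\{0\}\cup\{s:e\in U_s\}\big).$$
Moreover,
$$\max\{1/2,\,c_{s(e)}-\delta\}\le Q(e)\le c_{s(e)+1}.$$
These intervals have length at most $\delta+1/(2k)$, and their midpoints increase with $s(e)$. Lemma A.2 gives the upper bound.

For weak and moderate transitivity, $\delta=1/2$. The matching upper bound $1/4$ follows from Lemma A.2 with $h(i,j)=j-i$ and the constant target $3/4$. ∎

**Proof of Theorem 4.2.** *Upper bound.* The solutions of $T(a,a)=a$, called idempotents, form a closed set containing $0$ and $1$. Let $Q_-(e)$ be the largest idempotent not exceeding $Q(e)$, and let $a_1<\dots<a_L=1$ be the values of $Q_-$.

The sets $\{Q\ge a_t\}$ are nested crisp equivalence relations. Number the $n$ nodes so that all their classes are intervals. Then
$$Q_-(i,j)=\min_{i\le q<j}Q_-(q,q+1),\qquad i<j.$$
Define $f$ by $f(q+1)-f(q)=n^{-t}$ when $Q_-(q,q+1)=a_t$. If $i<j$ and $Q_-(i,j)=a_t$, then
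$$n^{-t}\le f(j)-f(i)<n^{1-t}\le1.$$

Consequently, both $-(f(v)-f(v'))^2$ and $\cos(f(v)-f(v'))$ preserve the strict inequalities of $Q_-$. The second hypothesis has rank at most two. The values of $Q$ on $\{Q_-=a_t\}$ span an interval of length at most $\delta(T)$, and these intervals are ordered by $t$. A link that sends each group of hypothesis values to the corresponding midpoint has error at most $\delta(T)/2$.

*Lower bound.* Euclidean hypotheses have rank at most $z+2$, so it suffices to treat rank at most $r$. We may assume $\delta(T)>0$. Let $(a,a')$ be an interval without idempotents, and let $c\in(a,a')$.

Put $c_0=1$ and $c_{q+1}=T(c_q,c)$. This sequence is nonincreasing and satisfies $T(c_q,c_{q'})=c_{q+q'}$. By continuity its limit is idempotent, and hence at most $a$.

Fix $q$ with $c_q<c$. There are graphs with arbitrarily large girth and average degree [10]. Choose one with girth greater than $q$ and enough edges for Lemma A.6, orienting its edges arbitrarily and using a single type. Let $G$ be the subgraph formed by the edges with $\xi=1$. Put $Q(v,v')=c_d$ when the distance from $v$ to $v'$ in $G$ is $d<\infty$, and $Q(v,v')=0$ when it is infinite. The triangle inequality shows that $Q$ is a $T$-equivalence.

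Edges with $\xi=1$ have $Q=c$. By the girth condition, edges with $\xi=0$ have $Q\le c_q$. An error below $(c-c_q)/2$ would allow $\xi$ to be recovered by thresholding $h$, contrary to Lemma A.6. Letting $q\to\infty$ and then $c\uparrow a'$ gives the lower bound $(a'-a)/2$. Choosing $(a,a')$ of length $\delta(T)$ completes the proof. (See [13] for background on t-norms and their idempotents.) ∎
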